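\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf
A Short Proof of the Generalized Lossless Negative Imaginary Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short, self-contained proof of the generalized lossless negative imaginary lemma of Liu and Chen. The lemma characterizes square real-rational proper lossless negative imaginary transfer matrices, possibly with poles at zero, by linear equations in a positive semidefinite matrix. First, the lossless negative imaginary property is rewritten as a partial-fraction expansion. Second, for any controllable realization, and hence for any minimal one, the solution of the equations is written down from the residues and a right inverse of the controllability matrix. Third, the converse is obtained by diagonalizing one skew-symmetric matrix. No positive real lemma, spectral factorization or state-space isomorphism theorem is used. An example illustrates the formula for the solution.
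\end{abstract}

\section{Introduction}

A lossless system stores the energy supplied to it and dissipates none. In network theory such systems are described by lossless positive real transfer matrices \cite{newcomb,anderson}. Their partial-fraction (Foster) expansions and their state-space characterization are classical \cite{newcomb,anderson,willems}. Tests in terms of Hankel matrices and matrix fractions were given in \cite{marcus,bitmead}, and methods for computing the stored energy, including one based on partial fractions, were developed in \cite{bhawal}.

When positions are measured instead of velocities, the corresponding notion is that of a negative imaginary system \cite{lanzon}. The lossless negative imaginary lemma was proved in \cite{xiong} for systems without poles at zero, and the realization problem for lossless negative imaginary behaviors was treated in \cite{rao}. Article \cite{liuxiong} admitted poles at zero and infinity in the definition. Liu and Chen \cite[Theorem 1]{liuchen} then extended the lemma to proper systems with poles at zero; see also \cite{liujingchen}.

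The proof in \cite{liuchen} has three stages. It first shows, building on \cite{liuxiong}, that $s[G(s)-G(\infty)]$ is lossless positive real. The natural realization of this function is unobservable when the state matrix is singular, so the positive real lemma for non-minimal realizations \cite{moore} is invoked next. Finally, the resulting spectral factor is shown to vanish. The negative imaginary lemma with poles at zero in \cite{mabrok11,mabrok15} likewise rests on a generalized positive real lemma. A version of the latter for arbitrary realizations is proved in \cite{hughes}.

In this paper, we prove the theorem of Liu and Chen directly from the definition. The main step is the formula
\begin{equation*}
P=\sum_i Z^{*}(j\omega_i)\,R_i\,Z(j\omega_i)
\end{equation*}
for the matrix whose existence the theorem asserts. Here $R_i\geq0$ is the residue of $s[G(s)-G(\infty)]$ at its pole $j\omega_i$, and the coefficients of the polynomial matrix $Z(s)$ are the blocks of a right inverse of the controllability matrix. Positivity is visible in the formula, and each equation for $P$ is checked in one line. The pole at zero contributes a term of the same form as every other pole. The only facts assumed are the existence and uniqueness of partial fractions and the spectral theorem for matrices.

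Section \ref{sec:pre} contains the definition and two elementary lemmas. Section \ref{sec:lemma} proves the theorem and works out an example. Section \ref{sec:conclusions} gives the conclusions.

\textit{Notation:} The transpose and the conjugate transpose of a matrix $M$ are written $M^{T}$ and $M^{*}$. The inequality $M\geq0$ means that $M$ is Hermitian and positive semidefinite. Equations involving $s$ are identities of rational matrices. An empty sum is zero.

\section{Preliminary results}
\label{sec:pre}

This section prepares one lemma about the transfer matrix and one about its realization. Throughout,
\begin{equation*}
G(s)=C(sI-A)^{-1}B+D,
\end{equation*}
with $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$, $C\in\mathbb{R}^{m\times n}$ and $D\in\mathbb{R}^{m\times m}$.

\subsection{Lossless negative imaginary transfer matrices}

For proper transfer matrices, the definition used in \cite{liuxiong,liuchen} reads as follows.

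\begin{definition}
\label{def:lni}
$G(s)$ is lossless negative imaginary if
\begin{enumerate}
\item no pole of $G(s)$ lies in $\mathrm{Re}[s]>0$;
\item $G(j\omega)=G^{*}(j\omega)$ whenever $\omega>0$ and $j\omega$ is not a pole;
\item a pole at zero has order at most two, and $\lim_{s\to0}s^{2}G(s)\geq0$;
\item every pole $j\omega_0$ with $\omega_0>0$ is simple, and $\lim_{s\to j\omega_0}(s-j\omega_0)jG(s)\geq0$.
\end{enumerate}
\end{definition}

Put $H(s)=CA(sI-A)^{-1}B$. Since $s(sI-A)^{-1}=I+A(sI-A)^{-1}$, we have
\begin{equation}
\label{eq:GH}
s[G(s)-D]=CB+H(s).
\end{equation}
The next lemma restates Definition \ref{def:lni} in terms of $H(s)$.

\begin{lemma}
\label{lem:foster}
$G(s)$ is lossless negative imaginary if and only if $D=D^{T}$, $CB+(CB)^{T}=0$, and $H(s)$ is a finite sum
\begin{equation}
\label{eq:foster}
H(s)=\sum_i\frac{R_i}{s-j\omega_i}
\end{equation}
with distinct real numbers $\omega_i$ and nonzero matrices $R_i\geq0$.
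\end{lemma}

\begin{proof}
By \eqref{eq:GH}, $G(s)$ and $H(s)$ have the same nonzero poles. Moreover, for $\omega_0>0$,
\begin{align*}
\lim_{s\to0}sH(s)&=\lim_{s\to0}s^{2}G(s),\\
\lim_{s\to j\omega_0}(s-j\omega_0)H(s)&=\omega_0\lim_{s\to j\omega_0}(s-j\omega_0)jG(s),
\end{align*}
where in each line one limit exists exactly when the other does. As $H(s)$ is real-rational, its poles and residues occur in conjugate pairs. Hence Conditions 3 and 4 hold if and only if all poles of $H(s)$ on the imaginary axis are simple and have positive semidefinite residues.

(Necessity) By Condition 2, the rational matrices $G(s)$ and $G^{T}(-s)$ agree at infinitely many points, so they are equal. The expansion $G(s)=D+CB/s+\cdots$ at infinity then gives $D=D^{T}$ and $CB=-(CB)^{T}$. Also, the set of poles is invariant under $s\mapsto-s$, so by Condition 1 it lies on the imaginary axis. Since $H(s)$ is strictly proper, its partial-fraction expansion is \eqref{eq:foster}.

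(Sufficiency) Conditions 1, 3 and 4 follow from \eqref{eq:foster}. If $\omega>0$ and $j\omega$ is not a pole, then $CB+H(j\omega)$ is skew-Hermitian. So $G(j\omega)=D+[CB+H(j\omega)]/(j\omega)$ is Hermitian, which is Condition 2.
\end{proof}

\begin{remark}
The passage from $G(s)$ to $s[G(s)-D]$ goes back to \cite{lanzon}, and the comparison of residues is the one in \cite[Lemma 1]{mabrok11}. Equation \eqref{eq:foster} is the Foster expansion \cite{newcomb,anderson}.
\end{remark}

\begin{remark}
The residues $R_i$ need not be real. For example,
\begin{equation*}
G(s)=\frac{1}{s^{2}+1}\begin{pmatrix}1&s\\-s&1\end{pmatrix}
\end{equation*}
is lossless negative imaginary, and the residue of $H(s)$ at $s=j$ is $\frac12\left(\begin{smallmatrix}1&j\\-j&1\end{smallmatrix}\right)$. Thus the terms $sQ_i/(s^{2}+\omega_i^{2})$, which are set to zero in the expansion of \cite[Section II-C]{liuchen}, must in general be kept. This does not affect the validity of the main theorem of \cite{liuchen}.
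\end{remark}

\subsection{Controllable pairs}

Let $(A,B)$ be controllable. Then there are real $m\times n$ matrices $N_k$ with $\sum_{k=0}^{n-1}A^{k}BN_k=I$. Fix such matrices and put
\begin{equation}
\label{eq:Z}
Z(s)=\sum_{k=0}^{n-1}s^{k}N_k .
\end{equation}
The following lemma is the standard Bezout identity for a controllable pair \cite{kailath}.

\begin{lemma}
\label{lem:bezout}
There is a polynomial matrix $X(s)$ such that
\begin{equation}
\label{eq:bezout}
I=(sI-A)X(s)+BZ(s).
\end{equation}
\end{lemma}

\begin{proof}
We have $I-BZ(s)=\sum_k(A^{k}-s^{k}I)BN_k$, and each $A^{k}-s^{k}I$ equals $sI-A$ times a polynomial matrix.
\end{proof}

\section{Lossless negative imaginary lemma}
\label{sec:lemma}

This section proves \cite[Theorem 1]{liuchen}. That theorem is stated for minimal realizations with $m\leq n$, and \cite[Remark 7]{liuchen} notes that observability can be dropped. We assume only controllability.

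\begin{theorem}
\label{th:main}
Suppose that the square real-rational proper transfer matrix $G(s)$ has a real realization $(A,B,C,D)$ with $(A,B)$ controllable. Then $G(s)$ is lossless negative imaginary if and only if $D=D^{T}$ and some real $n\times n$ matrix $P=P^{T}\geq0$ satisfies
\begin{equation}
\label{eq:main}
\begin{pmatrix}
PA+A^{T}P & PB-A^{T}C^{T}\\
B^{T}P-CA & CB+(CB)^{T}
\end{pmatrix}=0 .
\end{equation}
In that case, with $\omega_i$ and $R_i$ as in \eqref{eq:foster} and $Z(s)$ as in \eqref{eq:Z}, a solution is
\begin{equation}
\label{eq:P}
P=\sum_i Z_i^{*}R_iZ_i,\qquad Z_i=Z(j\omega_i).
\end{equation}
\end{theorem}

\begin{proof}
The conditions $D=D^{T}$ and $CB+(CB)^{T}=0$ appear both here and in Lemma \ref{lem:foster}. So it suffices to show that $H(s)$ has the form \eqref{eq:foster} if and only if some real $P\geq0$ satisfies
\begin{equation}
\label{eq:two}
PA+A^{T}P=0,\qquad PB=A^{T}C^{T}.
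\end{equation}

(Necessity) Assume \eqref{eq:foster}. Multiplying \eqref{eq:bezout} on the left by $CA(sI-A)^{-1}$ gives
\begin{equation*}
CA(sI-A)^{-1}=CAX(s)+H(s)Z(s).
\end{equation*}
The left side is strictly proper. The right side has at most simple poles at the points $j\omega_i$, with residues $R_iZ_i$, and no other finite poles. Therefore
\begin{equation}
\label{eq:key}
CA(sI-A)^{-1}=\sum_i\frac{R_iZ_i}{s-j\omega_i}.
\end{equation}
Multiply \eqref{eq:key} on the right by $sI-A$ and by $B$, respectively:
\begin{align*}
CA&=\sum_iR_iZ_i+\sum_i\frac{R_iZ_i(j\omega_iI-A)}{s-j\omega_i},\\
H(s)&=\sum_i\frac{R_iZ_iB}{s-j\omega_i}.
\end{align*}
By the uniqueness of partial fractions,
\begin{equation}
\label{eq:three}
\sum_iR_iZ_i=CA,\quad R_iZ_iA=j\omega_iR_iZ_i,\quad R_iZ_iB=R_i .
\end{equation}
Define $P$ by \eqref{eq:P}. Then $P\geq0$. Also $P$ is real, because $H(s)$ and $Z(s)$ have real coefficients and so conjugation permutes the terms of \eqref{eq:P}. By \eqref{eq:three},
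\begin{equation*}
PA=\sum_ij\omega_iZ_i^{*}R_iZ_i,\qquad PB=\sum_iZ_i^{*}R_i=(CA)^{*}.
\end{equation*}
The first sum is skew-Hermitian, so \eqref{eq:two} holds.

(Sufficiency) Assume \eqref{eq:two} with $P\geq0$ real. Let $M=P^{1/2}$, and let $W$ be the real symmetric matrix that inverts $M$ on its range and vanishes on its kernel. Then $WP=PW=M$. Since $PA=-A^{T}P$ is skew-symmetric, so is $S=WPAW$, and
\begin{equation*}
SM=-WA^{T}PWM=-WA^{T}P=WPA=MA .
\end{equation*}
Hence $M(sI-A)^{-1}=(sI-S)^{-1}M$. As $CA=B^{T}P=B^{T}M^{2}$, we obtain
\begin{equation*}
H(s)=(MB)^{T}(sI-S)^{-1}MB .
\end{equation*}
By the spectral theorem, $(sI-S)^{-1}=\sum_i\Pi_i/(s-j\omega_i)$ with distinct real $\omega_i$ and orthogonal projections $\Pi_i$. After discarding zero terms, this gives \eqref{eq:foster} with $R_i=(MB)^{T}\Pi_iMB\geq0$.
\end{proof}

\begin{remark}
Controllability enters only through \eqref{eq:bezout}, so the sufficiency part holds for every realization. The familiar use of a Foster expansion is to synthesize a special realization in which the stored energy is known \cite{anderson,bhawal}. Carrying that energy over to the given realization would take a state-space isomorphism and, for singular $A$, the removal of the unobservable part of $(A,CA)$. Identity \eqref{eq:key} replaces all of these steps.
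\end{remark}

The next corollary shows that \eqref{eq:P} does not depend on the choice of the $N_k$. It also recovers the positive definiteness that holds in the setting of \cite{xiong}.

\begin{corollary}
If $(A,B)$ is controllable, then \eqref{eq:main} has at most one real symmetric solution $P$. If the realization is minimal, this solution satisfies $\ker P=\ker A$. In that case, a solution $P\geq0$ is positive definite if and only if $\det(A)\neq0$.
\end{corollary}

\begin{proof}
From \eqref{eq:two}, $(A^{k}B)^{T}P=(-1)^{k}CA^{k+1}$ for all $k\geq0$. By controllability, these equations determine $P$, and they show that $Px=0$ if and only if $CA^{k}(Ax)=0$ for all $k\geq0$. Under observability, the latter condition means $Ax=0$.
\end{proof}

\begin{example}
Consider $G(s)=\frac{1}{s^{2}}+\frac{1}{s^{2}+1}-2$ with the realization of \cite[Example 3]{liuchen}:
\begin{gather*}
A=\begin{pmatrix}0&-1&0&0\\1&0&0&0\\0&1&0&0\\0&0&1&0\end{pmatrix},\quad
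B=\begin{pmatrix}1\\0\\0\\0\end{pmatrix},\\
C=\begin{pmatrix}0&2&0&1\end{pmatrix},\quad D=-2 .
\end{gather*}
Here $CB=0$ and
\begin{equation*}
H(s)=\frac1s+\frac{1/2}{s-j}+\frac{1/2}{s+j}.
\end{equation*}
The columns of the identity matrix are $B$, $AB$, $(A^{2}+I)B$ and $(A^{3}+A)B$, so $Z(s)=(1,\ s,\ s^{2}+1,\ s^{3}+s)$. Thus $Z(0)=(1,0,1,0)$ and $Z(\pm j)=(1,\pm j,0,0)$, and \eqref{eq:P} gives
\begin{equation*}
P=Z^{T}(0)Z(0)+\mathrm{diag}(1,1,0,0)=
\begin{pmatrix}2&0&1&0\\0&1&0&0\\1&0&1&0\\0&0&0&0\end{pmatrix}.
\end{equation*}
This is the matrix found in \cite{liuchen} by semidefinite programming.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

The generalized lossless negative imaginary lemma has been proved directly from the definition, for proper transfer matrices with controllable realizations and with poles at zero allowed. Necessity follows from an explicit formula for $P$ in terms of residues, and sufficiency from the spectral theorem. The same equations show that $P$ is unique and that, for a minimal realization, it has the same kernel as the state matrix.

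\end{document}
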